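# Subclasses of limited attention: The size of the overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpentiere and Petralia (2025) study three subclasses of choice with limited attention, called optimal, salient, and competitive, and show by examples that they overlap in every possible way. We ask how large the overlaps are, for choice functions defined on all menus of $n$ items. As $n\to\infty$, there are $2^{(1/4+o(1))n^2}$ choices that are salient and competitive, $(n!)^{3+o(1)}$ that are optimal and salient, and $(n!)^{5/2+o(1)}$ that are optimal and competitive. The last estimate also holds for the intersection of all three subclasses. Its upper bound comes from a representation theorem: a choice is optimal and competitive if and only if it maximizes a preference on the Pareto frontier of two criteria, and the three rankings avoid one of the two Condorcet patterns.

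## Introduction

In the model of Masatlioglu, Nakajima, and Ozbay (2012), a decision maker (DM) maximizes her preference over the items she notices. The model is permissive, so Carpentiere and Petralia (2025) examine three narrower specifications. They show that *optimal*, *salient*, and *competitive* limited attention are equivalent, respectively, to shortlisting, conspicuity based reference dependence, and list rationality. Their comparison ends with a diagram of three circles, and with an example in each of its seven regions.

We ask what this diagram looks like when it is drawn to scale. The overlaps contain exactly the behaviors for which complete choice data cannot discriminate between two accounts of the DM's attention. They include the $n!$ rationalizable choices on $n$ items, but isolated examples do not reveal how much else they include.

We find the leading term of the logarithm of the size of every region. Salient and competitive attention share $2^{(1/4+o(1))n^2}$ choices, which on a logarithmic scale is as many as optimal attention explains altogether. The intersections involving optimal attention are much smaller. Describing a choice that is optimal and salient takes asymptotically as many bits as three rankings of the items. Describing a choice that is optimal and competitive takes as many as two and a half, and this remains true if the choice must also be salient.

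We also characterize the last overlap. It consists of the choices of a DM who considers the Pareto frontier of two criteria, subject to one restriction on triples of items. It does not grow if optimal attention is relaxed to path independent consideration.

*Related literature.–* Measuring a theory by the number of outcomes it allows goes back at least to Selten (1991), and Echenique (2007) counts combinatorial choice rules in this spirit. The closest work is by Giarlotta, Petralia, and Watson (2022a, 2022b). They prove that many bounded rationality models explain a vanishing fraction of all choice functions, and they enumerate several models on four items. Akgün and Gerasimou (2026) assess the permissiveness of shortlisting and limited attention by simulation, on four and five items. We know of no earlier growth rates for the intersections studied here.

Yildiz (2016) characterizes list rationality and shortlisting by two acyclicity conditions, and compares the two procedures. Our Theorem 2 gives a single representation of their overlap. Our use of three-item menus follows the identification analysis of Dutta and Horan (2015) and Horan (2016).

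We borrow three tools from combinatorics. The exponent $5/2$ relies on a theorem of Gunby and Pálvölgyi (2019) on tuples of permutations. Counting orientations through shattered sets is an idea found in Kozma and Moran (2013). The upper bound in Theorem 4 adapts a principle of Kleitman and Winston (1982): at each step of a construction, only a few moves avoid destroying many later options.

Section 1 introduces the models. Section 2 counts each of them separately, and Section 3 treats their intersections. Section 4 concludes. Proofs are deferred to the Appendix.

## 1. Preliminaries

Let $X$ be a fixed set of $n$ items. A *menu* is a nonempty subset of $X$, and a *choice function* $c$ selects an item $c(A)\in A$ from every menu $A$. We drop braces when no confusion arises. All orders are strict, and $\max(A,\succ)$ is the set of $\succ$-undominated items of $A$, identified with its only element when $\succ$ is linear. Logarithms are in base 2, and asymptotic statements refer to $n\to\infty$.

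An *attention filter* assigns to each menu $A$ a menu $\Gamma(A)\subseteq A$, so that $\Gamma(A\setminus x)=\Gamma(A)$ whenever $x\notin\Gamma(A)$. We denote by CLA the set of choice functions of the form $c(A)=\max(\Gamma(A),\rhd)$, where $\Gamma$ is an attention filter and $\rhd$ is a linear order, the *preference*. If $\Gamma(A\cup B)=\Gamma(\Gamma(A)\cup B)$ for all menus $A,B$, then $\Gamma$ is *path independent*, and $c$ is a *$\pi$-LC model* (Lleras et al., 2021).

**Definition 1.** Let $c$ be a choice function.

(i) $c$ is a *shortlisting* if $c(A)=\max(\max(A,\succ),\rhd)$ for some partial order $\succ$ and linear order $\rhd$. The pair $(\succ,\rhd)$ *describes* $c$ (Yildiz, 2016).

(ii) $c$ is *conspicuity based* if there are linear orders $\gg$ and $(\rhd_z)_{z\in X}$ such that $c(A)=\max(A,\rhd_z)$, where $z=\max(A,\gg)$ is the *most conspicuous* item of $A$ (Kıbrıs, Masatlioglu, and Suleymanov, 2023).

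(iii) $c$ is *list rational* if there is a linear order $\mathbf f$ such that $c(A)=c(\{c(A\setminus y),y\})$ whenever $|A|\ge2$ and $y=\max(A,\mathbf f)$. We say that $\mathbf f$ *list rationalizes* $c$, and read $x\,\mathbf f\,y$ as "$x$ comes later than $y$" (Yildiz, 2016).

Let COLA, CSLA, and CCLA be the sets of choices with optimal, salient, and competitive limited attention. They coincide with the classes in (i), (ii), and (iii), respectively. See Carpentiere and Petralia (2025, Theorems 1, 2, and 4) and, for (ii), Giarlotta, Petralia, and Watson (2023). We use the three classes only in the forms of Definition 1.

Write $x\to y$ if $x\ne y$ and $c(xy)=x$. This relation is the *tournament* of $c$. An item $x\in A$ is *pivotal* in $A$ if $x\ne c(A)\ne c(A\setminus x)$.

**Definition 2.** A *cyclic triple* is an ordered triple $(p,m,q)$ such that $p\to m\to q\to p$ and $c(pmq)=m$.

Each three-cycle of the tournament yields exactly one cyclic triple, and $q$ is pivotal in $pmq$.

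We write $x\prec y$ for $y\succ x$. A pair $(\succ,\rhd)$ is *reduced* if $x\prec y$ implies $x\rhd y$. In a reduced pair, an item can be hidden only by a worse one.

**Lemma 1.**

(i) *If $(\succ,\rhd)$ describes $c$, then keeping only the comparisons $x\prec y$ with $x\rhd y$ gives a reduced pair that describes $c$. For a reduced pair and $x\rhd y$, we have $y\to x$ if and only if $x\prec y$. The cyclic triples are then exactly those satisfying*
$$p\rhd m\rhd q,\qquad p\prec q,\qquad p\not\prec m,\qquad m\not\prec q.$$

(ii) *If $c$ is conspicuity based, only the most conspicuous item of a menu can be pivotal in it.*

(iii) *If $\mathbf f$ list rationalizes $c$, then $m$ comes later than $p$ and $q$ in every cyclic triple $(p,m,q)$. If $c$ is a shortlisting, the converse holds.*

## 2. The size of each subclass

The next estimates are elementary, and serve as a benchmark. The last one essentially restates the count of partial orders by Kleitman and Rothschild (1975).

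**Lemma 2.** *We have*
$$\log|\mathrm{CLA}|=\Theta(2^n),\qquad \log|\mathrm{CSLA}|=\tfrac12n^2\log n+O(n^2),$$
$$\log|\mathrm{CCLA}|=\tfrac12n^2+O(n\log n),\qquad \log|\mathrm{COLA}|=\tfrac14n^2+O(n\log n).$$

On large ground sets, salient attention is thus the most permissive of the three specifications, and optimal attention is the least permissive.

## 3. The size of the intersections

### 3.1 Salient and competitive limited attention

A list rational DM may have any tournament. If her choices are also conspicuity based, she loses asymptotically half of this freedom.

**Theorem 1.** $\ \log|\mathrm{CSLA}\cap\mathrm{CCLA}|=\tfrac14n^2+O(n\log n)$.

The list determines which item is selected from a three-cycle, and the conspicuity order determines which item is pivotal. Together they fix the direction of the cycle. Hence a set of pairs on which the DM's choices can vary freely contains no triangle, and this accounts for the constant $1/4$.

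### 3.2 Optimal and competitive limited attention

Consider a DM who ranks the items by two criteria, such as price and popularity. She ignores an item when another one beats it on both.

**Definition 3.** An *oriented Pareto representation* of $c$ is a triple of linear orders $(\rhd,>_1,>_2)$ such that

(i) $c(A)=\max(\max(A,>_1\cap>_2),\rhd)$ for every menu $A$, and

(ii) there are no items $p,m,q$ with
$$p\rhd m\rhd q,\qquad m>_1q>_1p,\qquad q>_2p>_2m.$$

Three rankings can form a Condorcet cycle on three items in two ways, which differ by exchanging $>_1$ and $>_2$. Condition (ii) forbids one of them and allows the other.

**Theorem 2.** *For any choice function $c$, the following are equivalent:*

(i) $c\in\mathrm{COLA}\cap\mathrm{CCLA}$;

(ii) *$c$ is a $\pi$-LC model and belongs to* CCLA;

(iii) *$c$ has an oriented Pareto representation.*

*In any such representation, $>_2$ list rationalizes $c$.*

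Carpentiere and Petralia (2025) show that competitive attention and path independent consideration are not nested. Theorem 2 identifies their common part.

Agreement on behavior does not bring agreement on welfare. By Corollaries 1 and 2 of their paper, the preferences that explain $c$ by optimal attention are the orders $\rhd$ that occur in a pair describing $c$. Those that explain it by competitive attention are the orders that list rationalize $c$. Lemma 1 then gives the following.

**Corollary 1.** *If $c\in\mathrm{COLA}\cap\mathrm{CCLA}$ is not rationalizable by a linear order, then no preference explains $c$ both by optimal and by competitive limited attention.*

The next result measures the set of choices on which this conflict arises.

**Theorem 3.** *Both $\log|\mathrm{COLA}\cap\mathrm{CCLA}|$ and $\log|\mathrm{COLA}\cap\mathrm{CSLA}\cap\mathrm{CCLA}|$ are equal to*
$$\tfrac52\,n\log n+O(n\log\log n).$$

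In particular, rationalizable choices form a vanishing share of those that satisfy all three specifications.

### 3.3 Optimal and salient limited attention

Attach an interval to each item, and let an item be hidden by those whose intervals lie entirely to its right. The resulting shortlisting is conspicuity based, with the largest left endpoint marking the most conspicuous item. It involves three rankings: left endpoints, right endpoints, and the preference. This family already attains the growth rate of the whole intersection.

**Theorem 4.** $\ \log|\mathrm{COLA}\cap\mathrm{CSLA}|=3\,n\log n+O(n\log\log n)$.

The upper bound is the difficult part. A direct encoding uses four parameters per item, and we show that constraints between different items remove the equivalent of one of them. Table 1 collects the estimates.

| Class | Leading term of the logarithm of its size |
|---|---|
| CSLA | $\frac12n^2\log n$ |
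| CCLA | $\frac12n^2$ |
| COLA | $\frac14n^2$ |
| CSLA ∩ CCLA | $\frac14n^2$ |
| COLA ∩ CSLA | $3n\log n$ |
| COLA ∩ CCLA | $\frac52n\log n$ |
| COLA ∩ CSLA ∩ CCLA | $\frac52n\log n$ |
| Rationalizable choices | $n\log n$ |

*Table 1: The three subclasses and their intersections on $n$ items.*

**Corollary 2.** *In each of the three subclasses, the share of choices that belong to another one tends to zero. Moreover, the estimate for any intersection of one or two subclasses remains valid if we discard the choices that belong to a further subclass.*

This gives the growth rate of all seven regions of the diagram.

## 4. Concluding remarks

On a large ground set, almost every choice explained by one specification is explained by no other. The ambiguous behaviors nevertheless far outnumber the rational ones. For a nonrationalizable choice that is optimal and competitive, the analyst's decision between the two models always affects the inferred preference.

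Our estimates assume that all menus are observed, and they weight all choice functions equally. They do not describe small experiments or empirical frequencies.

Two questions remain open. First, the error term in Theorem 3 is too large to decide whether salient choices form a vanishing share of $\mathrm{COLA}\cap\mathrm{CCLA}$. Second, we have not counted the salient choices that are $\pi$-LC models.

## Appendix: proofs

We often use two facts about a finite partial order. Every dominated item of a menu is dominated by an undominated one. Consequently, removing a dominated item leaves the set of undominated items unchanged.

### Proof of Lemma 1

(i) The retained comparisons form a partial order $\succ'$, the intersection of $\succ$ with the reverse of $\rhd$. Clearly $\max(A,\succ)\subseteq\max(A,\succ')$. If $x$ lies in the second set but not in the first, then $x\prec y$ for some $y\in\max(A,\succ)$, and necessarily $y\rhd x$. So the two sets have the same best item.

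The claim about pairs is immediate. Let $p\rhd m\rhd q$. The cycle $q\to m\to p\to q$ would require $p\prec m\prec q$ and $p\not\prec q$, which is impossible. The opposite cycle occurs exactly under the displayed conditions, and then $c(pmq)=m$.

(ii) Removing an item that is neither chosen nor most conspicuous changes neither the order being maximized nor its maximum.

(iii) In a three-cycle, the winner between any two items loses to the third. So a list rational DM selects the last of the three.

For the converse, take a reduced pair describing $c$, and assume that $m$ comes last in every cyclic triple. Let $|A|\ge 2$, $y=\max(A,\mathbf f)$, $w=c(A\setminus y)$, and $z=c(A)$. We must show that $z=c(wy)$.

Suppose that $w\prec y$, so that $y\to w$. Then $y$ is undominated in $A$, since an item dominating $y$ would dominate $w$ in $A\setminus y$. If $z\ne y$, then $w\rhd z\rhd y$, $w\not\prec z$, and $z\not\prec y$. Thus $(w,z,y)$ is a cyclic triple in which $z$ is not last, a contradiction.

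Suppose that $w\not\prec y$. Then $w$ is the best undominated item of $A$ other than $y$, so $z\in\{w,y\}$. If $w\to y$, then $w\rhd y$ or $y\prec w$, and $z=w$. If $y\to w$, then $y\rhd w$ and $y\not\prec w$. In this case $z\ne y$ would give an undominated $q\in A$ with $y\prec q$. Then $w\rhd q$ and $w\not\prec q$, so $(y,w,q)$ is a cyclic triple in which $w$ is not last, a contradiction. ∎

### Proofs of Lemma 2 and Theorem 1

We need a counting lemma.

**Lemma 3.** *Let $\mathcal T$ be a family of tournaments on $X$. Suppose that each set of three items has a cyclic orientation that occurs in no member of $\mathcal T$. Then $\log|\mathcal T|\le n^2/4+O(n)$.*

*Proof.* Identify tournaments with binary vectors indexed by the pairs of items. A set of pairs is *shattered* if each of its orientations occurs in some member of $\mathcal T$. A family of binary vectors shatters at least as many sets as it has members (Pajor, 1985). By hypothesis, every shattered set is a triangle-free graph. Almost all triangle-free graphs on $n$ labeled vertices are bipartite (Erdős, Kleitman, and Rothschild, 1976), so there are at most $2^{n^2/4+O(n)}$ of them. ∎

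*Proof of Lemma 2.* Let $c\in\mathrm{CLA}$ have preference $\rhd$. If the best item $x$ of $A$ is not chosen, then $x\notin\Gamma(A)$ and $c(A)=c(A\setminus x)$. So $c$ is determined by $\rhd$ and the family of menus whose best item is chosen. This gives $|\mathrm{CLA}|\le n!\,2^{2^n}$. Conversely, let $x$ be the best item of $X$. For each $A\supsetneq\{x\}$ choose $\Gamma(A)\in\{A,A\setminus x\}$ freely, and set $\Gamma(A)=A$ otherwise. These attention filters give $2^{2^{n-1}-1}$ distinct choices.

For CSLA, the order $\rhd_z$ matters only on $z$ and the less conspicuous items. Hence $|\mathrm{CSLA}|\le n!\prod_{k\le n}k!$. Conversely, fix $\gg$, and let each $\rhd_z$ rank the less conspicuous items above $z$ in an arbitrary order. The choices $c(xyz)$ reveal that order, so $|\mathrm{CSLA}|\ge\prod_{k<n}k!$. Stirling's formula gives the estimate.

A list and a tournament determine a list rational choice, and every tournament can occur. Hence $2^{\binom n2}\le|\mathrm{CCLA}|\le n!\,2^{\binom n2}$.

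By Lemma 1(i), a shortlisting is determined by $\rhd$ and its tournament, and for fixed $\rhd$ the tournaments satisfy the hypothesis of Lemma 3. Conversely, fix $\rhd$. Any set of comparisons $x\prec y$, with $x$ in the better half of $X$ and $y$ in the worse half, gives a reduced pair. These pairs describe $2^{\lfloor n^2/4\rfloor}$ distinct choices. ∎

*Proof of Theorem 1.* Fix a list and a conspicuity order, in one of $(n!)^2$ ways. A choice compatible with both is determined by its tournament. By Lemma 1(ii) and (iii), in a cyclic triple $(p,m,q)$ the item $m$ comes last and $q$ is the most conspicuous. So any three items admit at most one cyclic orientation, and Lemma 3 gives the upper bound.

For the lower bound, fix a list. Let $R$ consist of its first $\lfloor n/2\rfloor$ items, and let $M=X\setminus R$. Inside $R$ and inside $M$, let earlier items beat later ones. Orient the pairs between $R$ and $M$ arbitrarily. This gives $2^{\lfloor n^2/4\rfloor}$ list rational choices.

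Let $z$ be the first item of a menu $A$. If $z\in M$, then $c(A)=z$. If $z\in R$, then $c(A)$ is the first item of $A\cap M$ that beats $z$, or $z$ itself if there is none. In both cases $c(A)$ maximizes an order that depends only on $z$. So $c$ is conspicuity based, with earlier items more conspicuous. ∎

### Proof of Theorem 2

*(i) implies (ii).* For a partial order $\succ$, the map $A\mapsto\max(A,\succ)$ is a path independent attention filter.

*(ii) implies (i).* Let $c(A)=\max(\Gamma(A),\rhd)$ with $\Gamma$ path independent, and let $\mathbf f$ list rationalize $c$. By Aizerman and Malishevski (1981), $\Gamma$ is an attention filter and satisfies
$$x\in B\subseteq A\ \text{ and }\ x\in\Gamma(A)\quad\Longrightarrow\quad x\in\Gamma(B).\tag{$\alpha$}$$

Put $x\prec y$ if $x\rhd y$ and $\Gamma(xy)=y$. If $x\prec y\prec z$, then $(\alpha)$ gives $\Gamma(xyz)=z$, and so $\Gamma(xz)=z$. Thus $(\succ,\rhd)$ is a reduced pair. The shortlisting $c'$ that it describes has the same tournament as $c$.

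Let $(p,m,q)$ be a cyclic triple of $c'$. Since $p\prec q$, property $(\alpha)$ gives $p\notin\Gamma(pmq)$. Hence $c(pmq)=c(mq)=m$, and $(p,m,q)$ is also a cyclic triple of $c$. By both directions of Lemma 1(iii), $\mathbf f$ list rationalizes $c'$. As $c$ and $c'$ share a list and a tournament, they are equal.

*(i) implies (iii).* Take a reduced pair $(\succ,\rhd)$ and a list $\mathbf f$ for $c$. Write $x\parallel y$ if $x$ and $y$ are distinct and $\prec$-incomparable. Define
$$x\,\Lambda\,y\quad\Longleftrightarrow\quad x\parallel y,\quad y\rhd x,\quad y\,\mathbf f\,x.$$
We show that $\prec\cup\,\Lambda$ has no cycle. The only property of $\mathbf f$ that we use is that $m$ comes last in each cyclic triple $(p,m,q)$.

First, $\Lambda$ is transitive. Let $x\,\Lambda\,y\,\Lambda\,z$, so that $z\rhd y\rhd x$ and $z\,\mathbf f\,y\,\mathbf f\,x$. If $x$ and $z$ were comparable, we would have $z\prec x$. Then $(z,y,x)$ would be a cyclic triple, contradicting $z\,\mathbf f\,y$.

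Second, $x\,\Lambda\,y\prec z$ implies $x\prec z$ or $z\rhd x$. Indeed, $z\ne x$ because $x\parallel y$. If $x\rhd z$ and $x\not\prec z$, then $(y,x,z)$ is a cyclic triple, contradicting $y\,\mathbf f\,x$.

Both relations are transitive and irreflexive, so a shortest cycle must alternate:
$$x_1\,\Lambda\,y_1\prec x_2\,\Lambda\,y_2\prec\cdots\prec x_{k+1}=x_1.$$
No $x_i\prec x_{i+1}$ can hold, since it would shorten the cycle. Hence $x_{i+1}\rhd x_i$ for every $i$, which is impossible.

There is therefore a linear order $>_2$ such that $y>_2x$ whenever $x\prec y$ or $x\,\Lambda\,y$.

Now reverse both $\succ$ and $\rhd$, and keep $\mathbf f$. The new pair is reduced, and its cyclic triples are the reversals $(q,m,p)$ of the old ones. So the same argument applies. Reversing the order that it produces, we obtain a linear order $>_1$ that extends $\succ$ and satisfies
$$x\parallel y,\quad x\rhd y,\quad y\,\mathbf f\,x\quad\Longrightarrow\quad x>_1y.$$

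Let $x\rhd y$. If $x\prec y$, then $y$ is above $x$ in both criteria. Otherwise $x\parallel y$. In that case $x>_2y$ if $x\,\mathbf f\,y$, and $x>_1y$ if $y\,\mathbf f\,x$. Thus reducing $(>_1\cap>_2,\rhd)$ as in Lemma 1(i) gives $(\succ,\rhd)$, which proves Definition 3(i).

A triple violating Definition 3(ii) would be cyclic by Lemma 1(i). Then $m\,\mathbf f\,q$, so $q\,\Lambda\,m$ and $m>_2q$, a contradiction.

*(iii) implies (i).* By Definition 3(i), $c$ is a shortlisting. Let $(p,m,q)$ be a cyclic triple. By Lemma 1(i), $p\rhd m\rhd q$, and $q$ is above $p$ in both criteria.

Suppose that $q>_2m$. Since $q$ does not dominate $m$, we get $m>_1q>_1p$. Since $m$ does not dominate $p$, we get $q>_2p>_2m$. This is the forbidden pattern. Hence $m>_2q>_2p$, and by Lemma 1(iii) the order $>_2$ list rationalizes $c$. ∎

### Proof of Corollary 1

A list rational choice with a transitive tournament maximizes that tournament. So $c$ has a cyclic triple $(p,m,q)$. By Lemma 1, every pair describing $c$ has $p\rhd m$, while every list rationalizing $c$ has $m\,\mathbf f\,p$. ∎

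### Proof of Theorem 3

A *profile* is a triple of linear orders on the same set. It *avoids* a profile $\Pi$ if none of its restrictions is isomorphic to $\Pi$. The next statement is the case $d=2$ of the cited theorem, after labeling the items by the first order.

**Theorem 5** (Gunby and Pálvölgyi, 2019, Theorem 3.4). *For each profile $\Pi$ on at least two items there are constants $C_1,C_2>0$ with the following property. For every $r$, the number of profiles on $r$ labeled items that avoid $\Pi$ lies between $r!\,C_1^r\,r^{3r/2}$ and $r!\,C_2^r\,r^{3r/2}$.*

The following construction uses a few auxiliary items to make a profile almost observable.

**Lemma 4.** *Let $r,k,g$ be positive integers with $n=r+2k$ and $r\le kg$, and let $M\subseteq X$ have $r$ items. To each profile $(\rhd,>_1,>_2)$ on $M$ one can associate a choice $c\in\mathrm{COLA}\cap\mathrm{CSLA}$ on $X$ so that*

(i) *at most $g^{2r}$ profiles give the same choice, and*

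(ii) *$c\in\mathrm{CCLA}$ whenever $>_1\cap>_2$ is contained in $\rhd$.*

*Proof.* For $x\in M$ and $i=1,2$, let $a_i(x)\in\{1,\dots,k\}$ be the rank of $x$ from the bottom of $>_i$, divided by $g$ and rounded up. Attach to $x$ the interval
$$\big[\,a_1(x)+\tfrac12,\ \ k+a_2(x)+\tfrac12\,\big].$$
All these intervals contain $k+\frac12$. Name the other items $e_1,\dots,e_{2k}$, and attach to $e_h$ the interval $[h,h]$.

Let $y\succ x$ if the interval of $y$ lies entirely to the right of that of $x$. Extend $\rhd$ to $X$ by
$$e_k\rhd\cdots\rhd e_1\rhd M\rhd e_{2k}\rhd\cdots\rhd e_{k+1},$$
and let $c$ be described by $(\succ,\rhd)$.

Declare items with larger left endpoints more conspicuous, and break ties arbitrarily. If $z$ is the most conspicuous item of $A$, then $\max(A,\succ)=\{x\in A:z\not\succ x\}$. Let $\rhd_z$ rank the items not dominated by $z$ first, in the order $\rhd$. These orders show that $c\in\mathrm{CSLA}$.

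(i) The tournament coincides with $\rhd$ on $M$. For $x\in M$ and $h\le k$, we have $x\to e_h$ if and only if $h\le a_1(x)$, and $e_{k+h}\to x$ if and only if $h>a_2(x)$. So $c$ determines $\rhd$, $a_1$, and $a_2$. Each level set of $a_i$ has at most $g$ items, so at most $g^r$ orders $>_i$ give the same $a_i$.

(ii) List the items $e_h$ first, and then $M$ in increasing order of $>_2$. Let $(p,m,q)$ be a cyclic triple, so that $p\rhd m\rhd q$, $q\succ p$, $m\not\succ p$, and $q\not\succ m$.

If $m=e_h$ with $h\le k$, then $p\succ m$, and hence $q\succ m$. If $m=e_h$ with $h>k$, then $m\succ q$, and hence $m\succ p$. Both are impossible, so $m\in M$.

If $q\in M$, then $q\succ p$ and $m\not\succ p$ give $a_1(q)>a_1(m)$. Thus $q>_1m$, and since $m\rhd q$ the hypothesis gives $m>_2q$. If $p\in M$, then $q\succ p$ and $q\not\succ m$ give $a_2(m)>a_2(p)$, so $m>_2p$. Therefore $m$ comes later than both $p$ and $q$, and Lemma 1(iii) applies. ∎

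We can now prove Theorem 3. By Theorem 2, each choice in $\mathrm{COLA}\cap\mathrm{CCLA}$ is determined by a profile that avoids the profile in Definition 3(ii). Theorem 5 gives
$$\log|\mathrm{COLA}\cap\mathrm{CCLA}|\le\tfrac52n\log n+O(n).$$

For the lower bound, let $n$ be large, and take $g=\lceil\log n\rceil$, $k=\lceil n/g\rceil$, and $r=n-2k$. Then
$$r\log r=n\log n-O(n),\qquad \log g^{2r}=O(n\log\log n).\tag{1}$$
The hypothesis of Lemma 4(ii) says that the profile avoids the two-item profile $x\rhd y$, $y>_1x$, $y>_2x$. By Theorem 5 and Lemma 4,
$$|\mathrm{COLA}\cap\mathrm{CSLA}\cap\mathrm{CCLA}|\ \ge\ r!\,C_1^r\,r^{3r/2}\,g^{-2r}.$$
By (1), the logarithm of the right side is $\frac52n\log n-O(n\log\log n)$. ∎

### Proof of Theorem 4

With the same $r,k,g$, Lemma 4 gives $|\mathrm{COLA}\cap\mathrm{CSLA}|\ge(r!)^3g^{-2r}$. The lower bound follows from (1).

For the upper bound, fix $\rhd$. We show that at most $(Cn^2\log^5n)^n$ conspicuity based choices are described by a reduced pair $(\succ,\rhd)$, where $C$ is an absolute constant. Multiplying by $n!$ then gives the theorem. Let $c$ be such a choice, with conspicuity order $\gg$.

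**Step 1: labels.** There is a bijection $b\colon X\to\{1,\dots,n\}$ such that

- (B1) $x\prec y$ implies $b(x)<b(y)$;
- (B2) an item that is pivotal in a menu has the largest label in that menu.

It suffices to find, in any menu $Y$, an undominated item $y$ such that no other item is pivotal in a submenu of $Y$ containing $y$. Starting from $Y=X$, we then give $y$ the label $|Y|$ and continue with $Y\setminus y$.

Let $w=\max(Y,\gg)$. If $w$ is undominated in $Y$, take $y=w$ and apply Lemma 1(ii). Otherwise take an undominated $y\in Y$ with $w\prec y$. Suppose that $z\ne y$ is pivotal in $A$, where $y\in A\subseteq Y$. Pivotal items are undominated, so $z\ne w$. Since $y$ dominates $w$, adding $w$ changes neither $c(A)$ nor $c(A\setminus z)$. So $z$ is pivotal in $A\cup w$, contradicting Lemma 1(ii).

**Step 2: sets without cycles.** For each item $j$, put
$$K(j)=\{x:\ x\rhd j,\ \ b(x)<b(j),\ \ x\not\prec j\}.$$
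Every $x\in K(j)$ satisfies $x\to j$. We claim that

- (K1) $\to$ is a linear order on $K(j)$;
- (K2) if $x\in K(j)$, $x\prec y$, and $b(y)<b(j)$, then $y\in K(j)$.

If $K(j)$ contained a cyclic triple $(p,m,q)$, then $c(pmqj)=m$ and $c(pmj)=p$. So $q$ would be pivotal in $pmqj$, contradicting (B2). This proves (K1).

In (K2), transitivity gives $y\not\prec j$, and (B1) gives $j\not\prec y$. If $j\rhd y$, then $(x,j,y)$ is a cyclic triple, so $y$ is pivotal in $xjy$, contradicting (B2). Hence $y\rhd j$, and $y\in K(j)$.

Inside a set $K(j)$, we call $x$ *higher* than $y$ when $x\to y$.

**Step 3: codes.** Let $W(x)=\{y:x\rhd y\}$ and $D(x)=\{y:x\prec y\}\subseteq W(x)$. Suppose first that $D(x)=\{y\in W(x):b(y)>\theta\}$ for some $\theta\in\{0,\dots,n\}$. Then give $x$ the *plain code* $(\theta,b(x))$, using the least such $\theta$.

Otherwise, let $j$ have the largest label in $W(x)\setminus D(x)$. The set $\{y\in D(x):b(y)<b(j)\}$ is nonempty, so $x\in K(j)$ by (B1). By (K2), this set equals $\{y\in W(x)\cap K(j):y\to x\}$. Let $t$ be its lowest item. By (K1),
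$$D(x)=\{y\in W(x):b(y)>b(j)\}\ \cup\ \{y\in W(x)\cap K(j): y=t\text{ or }y\to t\}.\tag{2}$$
Give $x$ the *proper code* $(t,j,b(x))$.

We read the codes from the worst item to the best. By induction and (2), the codes read so far determine $b$ and $\prec$ on the items read so far. Hence the whole sequence of codes determines $c$.

We also record that

- (K3) if $x$ has code $(t,j,\beta)$, $t\in K(k)$, and $b(k)\le b(j)$, then $x\in K(k)$.

Indeed, $x\rhd t\rhd k$ and $b(x)<b(t)<b(k)$. Moreover $k\notin D(x)$ by (2), because $t\to k$.

**Step 4: a constraint between codes.** Say that a triple $(t,j,\beta)$ *hits* an item $t'$ if there is an item $k$ with
$$t,t'\in K(k),\qquad t\to t',\qquad b(k)\le b(j).$$

*Claim.* Suppose that the code $(t,j,\beta)$ of $x$ hits $t'\in W(x)$. If an item $x'\rhd x$ has code $(t',j',\beta')$, then $\beta'<\beta$ and $b(j')\le b(j)$.

Let $k$ witness the hit. By (K3), $x\in K(k)$. By (2), $t'\notin D(x)$, so $x\to t'$. Also $t'\to x'$, since $x'\prec t'$. Finally, $x\rhd t'\rhd j'$.

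We show that $x'\prec x$. If $b(x)>b(j')$, this follows from (2) applied to $x'$. So assume that $b(x)<b(j')$. It suffices to find a set $K(\cdot)$ containing $x,t',x'$, because then (K1) gives $x\to x'$, that is, $x'\prec x$.

- If $b(k)\le b(j')$, then (K3) gives $x'\in K(k)$, and $K(k)$ is such a set.
- If $b(k)>b(j')$, consider $K(j')$. It contains $t'$ and $x'$, and it contains $x$ unless $x\prec j'$. But $x\prec j'$ would give $j'\in K(k)$ by (K2). Then $j'\to x\to t'\to j'$ would be a cycle in $K(k)$, contradicting (K1).

Thus $x'\prec x$, and (B1) gives $\beta'<\beta$. Since $x'\not\prec j'$, transitivity gives $x\not\prec j'$. So $j'\in W(x)\setminus D(x)$, and $b(j')\le b(j)$. This proves the claim.

**Step 5: costs.** For each item $t$ already read we maintain a set $J(t)$ and an integer $\gamma(t)$. When $t$ is read, set $J(t)=\{j:t\in K(j)\}$ and $\gamma(t)=n$. All items of $J(t)$ have been read before $t$.

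When a proper code $(t,j,\beta)$ is read, update every previously read item $t'$ that it hits. Delete from $J(t')$ the items with labels above $b(j)$, and replace $\gamma(t')$ by $\min\{\gamma(t'),\beta-1\}$.

Call a triple $(t,j,\beta)$ *available* if $t$ has been read, $j\in J(t)$, and $1\le\beta\le\gamma(t)$. By Step 4, every proper code is available at the moment it is read.

Let $H_s=\sum_{i=1}^s1/i$, with $H_0=0$, and define
$$\Phi=\sum_{t\text{ read}}\Big(H_{|J(t)|}+\frac{\gamma(t)}n\Big).$$
The *cost* of an available triple is the decrease of $\Phi$ that its updates would cause. Plain codes cost zero. Availability and costs depend only on the codes read so far.

Each item adds at most $H_n+1$ to $\Phi$ when it is read, and $\Phi$ is never negative. So the costs of the $n$ codes sum to at most $n(H_n+1)$.

**Step 6: few codes are cheap.** We claim that, at any stage and for any $\lambda\ge0$, the number of possible next codes of cost at most $\lambda$ is at most
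$$C_0(\lambda+1)\,n^2\log^3n,\tag{3}$$
where $C_0$ is an absolute constant and $n\ge2$.

There are at most $n(n+1)$ plain codes. For an available triple $(t,j,\beta)$, put
$$s=|J(t)|,\qquad v=|\{j'\in J(t):b(j')\ge b(j)\}|,\qquad u=\gamma(t)-\beta+1.$$
These numbers lie in $\{1,\dots,n\}$. At most $n^2$ triples have $v=1$, since then $t$ determines $j$.

Group the other available triples of cost at most $\lambda$ by the powers of two $S,V,U$ such that
$$S\le s<2S,\qquad V\le v<2V,\qquad U\le u<2U.$$
There are at most $(1+\log n)^3$ groups. Fix one. Within it, each $t$ occurs with at most $V$ values of $j$ and at most $U$ values of $\beta$.

*Case 1: $U/n\le4V/S$.* Fix $j$, and suppose that $h\ge1$ items $t$ occur with $j$ in the group. They all lie in $K(j)$. A triple of the group that uses $j$ and the highest of them hits all the others, with $k=j$.

From each of their sets $J(\cdot)$ it deletes $v-1\ge V/2$ items out of fewer than $2S$. Each corresponding harmonic number therefore falls by at least $V/(4S)$. Thus $h\le1+4\lambda S/V$. Summing over $j$, the size of the group is at most
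$$nU\Big(1+\frac{4\lambda S}V\Big)\le n^2(1+16\lambda).$$

*Case 2: $U/n>4V/S$.* Then $V<S/4$, and so $v<S/2$. Hence, for each triple $(t,j,\beta)$ of the group, more than $S/2$ items $k$ satisfy $k\in J(t)$ and $b(k)\le b(j)$.

Fix $\beta$, and suppose that $h\ge1$ items $t$ occur with $\beta$ in the group. Select one such triple for each of them. By averaging, some item $k$ satisfies the two conditions above for at least $hS/(2n)$ selected triples.

The first coordinates of these triples lie in $K(k)$. The triple with the highest one hits all the others, and lowers each of their values $\gamma(\cdot)$ by at least $U$. Thus $hS/(2n)\le1+\lambda n/U$. Summing over $\beta$, and using $V/S<U/(4n)$, the size of the group is at most
$$2n^2\,\frac VS\Big(1+\frac{\lambda n}U\Big)\le\frac{n^2}2(1+\lambda).$$

Summing over the groups proves (3).

**Step 7: counting.** Round the costs of the $n$ codes up to integers $\ell_1,\dots,\ell_n$. By Step 5, their sum is at most $nL$, where $L=\lceil H_n\rceil+2$. The number of such vectors is at most
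$$\binom{nL+n}{n}\le\big(e(L+1)\big)^n.$$
Fix one vector. By (3) and the inequality of arithmetic and geometric means, the number of code sequences with these rounded costs is at most
$$\prod_{i=1}^nC_0(\ell_i+1)\,n^2\log^3n\ \le\ \big(C_0(L+1)\,n^2\log^3n\big)^n.$$
Since $L=O(\log n)$, there are at most $(Cn^2\log^5n)^n$ code sequences, as required. ∎

### Proof of Corollary 2

The first statement follows by comparing Lemma 2 with Theorems 1, 3, and 4. The same comparison shows that, in the second statement, we discard a vanishing share of choices in every case except possibly $\mathrm{COLA}\cap\mathrm{CCLA}$.

For that case we use the example $c_5$ of Carpentiere and Petralia (2025). Take five items $x_1\rhd\cdots\rhd x_5$, with $x_1\prec x_5$ and $x_2\prec x_4$ as the only comparisons. The cyclic triples are $(x_2,x_3,x_4)$ and $(x_1,x_i,x_5)$ for $i=2,3,4$. By Lemma 1(iii), the list $x_1,x_5,x_2,x_4,x_3$, from first to last, rationalizes this choice. It is not conspicuity based, because $x_5$ is pivotal in $x_1x_4x_5$ and $x_4$ is pivotal in $x_2x_3x_4x_5$.

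On the other $n-5$ items, take any choice that is optimal and competitive, with a reduced pair describing it. Rank these items below $x_5$, take the union of the two partial orders, and concatenate the two lists. Every cyclic triple lies within one of the two parts, so the resulting shortlisting is list rational by Lemma 1(iii). It is not conspicuity based, and it determines the choice on the $n-5$ items. Theorem 3 applied to $n-5$ gives the required lower bound. ∎
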